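# The cost of the cosine approximation in the reconstruction of sparse Legendre and Gegenbauer expansions

Claude

*Autonomous unpublished manuscript*

Potts and Tasche recover a sparse Legendre expansion of degree less than $2N$ by treating weighted samples near zero as samples of a cosine sum. We determine how many samples this approach needs in exact arithmetic, if the sparsity $M$ is fixed and $N\to\infty$. We consider expansions with $M$ terms of one parity, coefficients of comparable size, and degrees in $[\eta N,(2-\eta)N]$ whose gaps exceed a constant independent of $N$. For the classical Prony method, the worst-case number of samples is $\exp((1+o(1))\sqrt{M\log M})$ as $M\to\infty$. The lower bound $\exp((1-o(1))\sqrt{(M\log M)/3})$ holds for every method whose Prony residual is nearly optimal. This includes the SVD algorithm with any choice of rank, provided that its pseudoinverse has full rank and norm at most $N$. The results extend to Gegenbauer expansions of every order $\alpha>0$, $\alpha\ne1$.

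*Key words and phrases*: sparse Legendre expansions, sparse Gegenbauer expansions, Prony-like method, sample complexity, lower bound, Hankel determinants.

AMS *Subject Classifications*: 65D05, 33C45, 41A21, 65F15.

## 1 Introduction

This paper shows that replacing Legendre polynomials by cosines raises the worst-case number of samples in Prony's method from linear to superpolynomial in the sparsity, and it finds the rate of growth.

Several methods recover a Legendre expansion with $M$ terms and degree less than $2N$. Rauhut and Ward [9] apply $\ell_1$-minimization to $\mathcal O(M\log^4N)$ random samples. Peter, Plonka and Roşca [6] use $2M$ derivative values at one point. Potts and Tasche [8] use $\mathcal O(M)$ function values at the points $\sin\frac{k\pi}{2N-1}$ next to zero. There a weighted Legendre polynomial of degree proportional to $N$ differs from a cosine or sine by only $\mathcal O(N^{-2})$. They apply the Prony-like method of [7] and round the computed frequencies. Hu, Iwen and Kim [5] and Gilbert et al. [4] give sublinear-time algorithms with other samples, and both note the absence of a robustness theory for [8]. We know of no earlier proof that the method of [8] works with a number of samples independent of $N$, and of no superlinear lower bound for it.

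We study the class of expansions (2.2) below. Its coefficients have comparable size, its degrees are proportional to $N$ and stay away from $2N$, and the gaps between the degrees exceed a constant. The method may use any order $r$, that is, any number of cosines, and we only ask that the true degrees occur among its candidates. For large $N$ we prove the following.

- The classical Prony method, which uses $2r$ samples, succeeds if $r\ge10M^{5/2}\exp\sqrt{M\log(7M)}$ (Theorem 3.3).
- It fails for some expansion if $M$ is large and $r\le\exp((1-\varepsilon)\sqrt{M\log M})$ (Theorem 4.2).
- If $M$ is large and $r\le\exp((1-\varepsilon)\sqrt{(M\log M)/3})$, then every method with a nearly optimal residual fails, whatever fixed amount of oversampling is used (Theorem 4.3). This covers least squares fitting by cosines with complex frequencies. It also covers the SVD algorithm of [8] under a mild conditioning assumption.

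The lower bounds concern the cosine model and not the information contained in the samples, see Remark 3.5. All statements refer to exact arithmetic, and we give no explicit threshold for $N$.

The reason for the failure is that the error of the cosine approximation has a structure of its own. A Prony-like method can reduce its residual more by fitting the error of a distant term than by resolving a group of close degrees. The nodes spent in this way make still more distant errors look important, so the effect compounds over many scales. Two known ideas enter. The loss of resolution in clusters is familiar from super-resolution [2, 3]. The zeros of Padé denominators are known to follow equilibrium distributions [10], and we use an elementary ultrametric form of this principle (for the general theory of such potentials see [1]).

Section 2 describes the error of the cosine approximation. Section 3 defines the methods and proves the upper bound, and Section 4 proves the lower bounds. Gegenbauer expansions are treated in Section 5, and Section 6 gives two explicit examples.

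## 2 Properties of sampled Legendre polynomials

Let $L_n:=\sqrt{2n+1}\,P_n$ and $Q_n(x):=\sqrt{\pi/2}\,(1-x^2)^{1/4}L_n(x)$. The method of [8] treats the even and odd parts of an expansion separately. We therefore consider

$$H=\sum_jc_jL_{n_j},\qquad f_k:=\sum_jc_jQ_{n_j}(\sin kh),\qquad h:=\frac{\pi}{2N-1},\tag{2.1}$$

with $M$ degrees $n_j$ of equal parity and real coefficients. Fix $\eta\in(0,\frac12]$. We write $H\in\mathcal E(M,N,\Delta)$ if

$$\eta\le|c_j|\le\eta^{-1},\qquad \eta N\le n_j\le(2-\eta)N,\qquad |n_j-n_k|\ge\Delta\quad(j\ne k).\tag{2.2}$$

The *node* of a degree $n$ is $z(n):=\cos((n+\frac12)h)$. We put

$$\omega_j:=(n_j+\tfrac12)h,\qquad z_j:=z(n_j),\qquad \delta_j:=-h\sin\omega_j.$$

Let $\mathcal P_r$ be the space of complex polynomials of degree at most $r$, and let $T_k$, $U_k$ be the Chebyshev polynomials. We encode the samples in the linear functional $\Phi$ given by

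$$\Phi(T_k):=f_k\quad(H\text{ even}),\qquad \Phi(U_k):=f_{k+1}\quad(H\text{ odd}).$$

Thus $2r$ samples determine $\Phi$ on $\mathcal P_{2r-1}$. If the cosine approximation were exact, $\Phi$ would be a combination of the evaluations at the nodes $z_j$.

Throughout, $M$ and the degrees of all auxiliary polynomials stay bounded while $N\to\infty$. The constants in $\mathcal O$, $\lesssim$, $\asymp$ may depend on these bounds and on $\eta$. In particular, $|\delta_j|\asymp h$ and $|z_j-z_k|\asymp h|n_j-n_k|$. We identify a polynomial $p$ with its vector of Chebyshev coefficients, denote its Euclidean norm by $\|p\|$, and put

$$|p|_j:=\max_{|x-z_j|\le h}|p(x)|\qquad(x\in\mathbb C).$$

By compactness, both norms are multiplicative up to constant factors. Finally, we define the functional $\Theta$ on polynomials in $y$ by $\Theta[y^k]:=\tanh^{(k)}(0)$.

**Lemma 2.1** *Let $H\in\mathcal E(M,N,1)$ and $\beta:=\frac14$. Then*

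$$\Phi=\sum_j\kappa_jc_j\Phi_j,\qquad \Phi_j(p)=p(z_j)+h\,\Psi_j(p),\tag{2.3}$$

*where $\kappa_j$ and $\Phi_j$ depend only on $n_j$ and $N$, where $|\kappa_j|\asymp1$, and where*

$$\Psi_j(p)=\frac{\beta}{2\omega_j}\,\Theta[p(z_j+\delta_jy)]+\mathcal O(h|p|_j).\tag{2.4}$$

*In particular, $|\Psi_j(p)|\lesssim|p|_j$.*

Proof. 1. Let $n=n_j$ and $\lambda=n+\frac12$. By [11, (4.7.11)], the function $Q_n(\sin t)$ solves

$$Y''+(\lambda^2+\beta\sec^2t)\,Y=0.\tag{2.5}$$

We use the hypergeometric solution behind the classical series of Stieltjes. Substituting $Y=\mathrm e^{\mathrm i\lambda t}F(w)$ with $w=\frac12(1+\mathrm i\tan t)$, we obtain

$$w(1-w)F''+(\lambda+1-2w)F'-\beta F=0.$$

This equation is solved by $F(w)={}_2F_1(\frac12,\frac12;\lambda+1;w)$. The series gives $F(w)=1+\beta w/\lambda+\mathcal O(\lambda^{-2})$ uniformly for $|w|\le\frac34$. Hence (2.5) has the solution $E(t)=\mathrm e^{\mathrm i\lambda t}A(t)$ with

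$$A(t):=\frac{F(w)}{F(1/2)}=1+\frac{\mathrm i\beta}{2\lambda}\tan t+\mathcal O(\lambda^{-2})\qquad(t\in\mathbb C,\ |t|\le\tfrac14).\tag{2.6}$$

For real $t$ we have $E(-t)=\overline{E(t)}$. So $Q_n(\sin t)$ equals $\kappa\operatorname{Re}E(t)$ for even $n$ and $\kappa\operatorname{Im}E(t)$ for odd $n$, with a constant $\kappa$. Stirling's formula gives $|Q_n(0)|\asymp1$ and $|Q_n'(0)|\asymp n$, respectively. Thus $|\kappa|\asymp1$.

2. Let $p\in\mathcal P_D$. Put $R(\varphi):=p(\cos\varphi)$ and $\varsigma:=1$ for even $n$, and put $R(\varphi):=\sin\varphi\,p(\cos\varphi)$ and $\varsigma:=\sin\omega_j$ for odd $n$. Write $R(\varphi)=\sum_ka_k\mathrm e^{\mathrm ik\varphi}$ and $A(t)=\sum_lA_lt^l$. The term of degree $n$ contributes to $\Phi(p)$ the product of $c_j\kappa$ and

$$\sum_ka_kE(kh)=\sum_{l\ge0}A_l(-\mathrm ih)^lR^{(l)}(\omega_j).$$

The summand with $l=0$ is $\varsigma p(z_j)$. For $1\le l\le D$, the chain rule and Cauchy's estimate give

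$$h^lR^{(l)}(\omega_j)=\varsigma\,\delta_j^l\,p^{(l)}(z_j)+\mathcal O(h|p|_j).$$

For $l>D$ we use $|A_l|\lesssim4^lh$ and $|R^{(l)}(\omega_j)|\lesssim(D+1)^lh^{-D}|p|_j$, so that these summands add up to $\mathcal O(h^2|p|_j)$. Now (2.6), $\mathrm i\tan(-\mathrm it)=\tanh t$ and $1/\lambda=h/\omega_j$ yield the assertion with $\kappa_j:=\kappa\varsigma$. ■

The next lemma shows that the error functional $\Theta$ is nondegenerate.

**Lemma 2.2** (a) *If $g\ne0$ is a polynomial of degree $\rho$, then $\Theta[y^ig]\ne0$ for some $i\in\{1,\ldots,\rho+1\}$.*

(b) *If $l$ is even, then $\det(\Theta[y^{i+k}])_{i,k=1}^l\ne0$.*

Proof. The formula $\tan t=\int_0^\infty\frac{\sinh ts}{\sinh(\pi s/2)}\,\mathrm ds$ for $|t|<\frac\pi2$ implies that, for every polynomial $p$,

$$\Theta[y\,p(y)]=\int_{-\infty}^\infty p(\mathrm is)\,w(s)\,\mathrm ds,\qquad w(s):=\frac{s}{2\sinh(\pi s/2)}>0.$$

For $p(y)=g(y)\overline{g(-\bar y)}$ the integral is positive, which proves (a). In (b), the entries with even $i+k$ vanish. Up to signs of rows and columns, each of the two remaining blocks is the positive definite matrix $(\int s^{2i+2k+2}w(s)\,\mathrm ds)_{i,k=0}^{l/2-1}$. ■

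We shall argue by contradiction along sequences $N\to\infty$, and we pass to subsequences without further mention. So we may assume that the degree of each auxiliary polynomial is constant. We may also assume that each of its zeros $\zeta$ satisfies, for each $j$, either $\zeta-z_j=\mathcal O(h)$ or $|\zeta-z_j|/h\to\infty$. In the first case we call $\zeta$ *attached* to $z_j$. Zeros are counted with multiplicity.

**Lemma 2.3** *If $g\ne0$ has exactly $\rho$ zeros attached to $z_j$, then for some $i\in\{1,\ldots,\rho+1\}$*

$$|\Phi_j((x-z_j)^ig)|\gtrsim h\,|(x-z_j)^ig|_j.$$

Proof. Splitting $g$ into linear factors, we see that $g(z_j+\delta_jy)/|g|_j$ converges along a subsequence to a nonzero polynomial of degree $\rho$. Apply Lemma 2.2(a) to this limit and use (2.3) and (2.4). The point evaluation in (2.3) vanishes because $i\ge1$. ■

We also need these functionals in several variables. Let $\nu=(\nu_j)$ be a multi-index with sum $r$ and with $\#\nu$ nonzero entries. Assign $\nu_j$ of the variables $x_1,\ldots,x_r$ to the term $j$. Let $\Phi^\nu$ act as $\Phi_j$ on these variables. Let $|F|_\nu$ be the maximum of $|F|$ on the corresponding product of the discs $|x-z_j|\le h$, and let $z^\nu$ be the center of this polydisc.

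**Lemma 2.4** *For polynomials $F$ of bounded degree, $\Phi^\nu(F)=F(z^\nu)+\mathcal O(h|F|_\nu)$. If $F$ vanishes whenever two variables assigned to the same term coincide, then*

$$|\Phi^\nu(F)|\lesssim h^{r-\#\nu}\,|F|_\nu.\tag{2.7}$$

Proof. Insert (2.3) in each variable and expand. By Taylor expansion at $z^\nu$ and Cauchy's estimate, every product of point evaluations and functionals $\Psi_j$ maps $F$ to $\mathcal O(|F|_\nu)$. Under the additional hypothesis, a nonzero summand contains at most one point evaluation for each term. ■

## 3 Prony-like methods

### 3.1 Prony polynomials and nearly optimal polynomials

A *Prony polynomial of order $r$* is a nonzero $\Pi\in\mathcal P_r$ with

$$\Phi(\Pi q)=0\qquad(q\in\mathcal P_{r-1}).\tag{3.1}$$

It always exists, and the classical Prony method computes it from $2r$ samples. We say that a polynomial *detects* the degree $n$ if it has a complex zero $\zeta$ with $|\zeta-z(n)|\le h/2$. This is necessary for the rounding step in [8, Algorithm 3.3] to return $n$.

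Now let $H$ be even, and let $r\le L\le K$. Up to the factor 2, the Toeplitz-plus-Hankel matrix of [8] is

$$\boldsymbol H:=(\Phi(T_iT_k))_{i,k=0}^{K-1,\,L}.$$

It contains $K+L$ samples. Let $\sigma_1\ge\sigma_2\ge\ldots$ be its singular values, with $\sigma_{K+1}:=0$. We call a nonzero $\chi\in\mathcal P_r$ *nearly optimal* if

$$|\Phi(\chi q)|\le N^2\,\sigma_{r+1}\,\|\chi\|\,\|q\|\qquad(q\in\mathcal P_{r-1}).\tag{3.2}$$

The SVD algorithm of [7, 8] with rank $r$ can be described as follows. The truncated singular value decomposition gives $\boldsymbol H=\boldsymbol U\boldsymbol W+\boldsymbol E$, where $\boldsymbol W$ has $r$ orthonormal rows and $\|\boldsymbol E\|=\sigma_{r+1}$. The shift is the multiplication by $x$, so we put $\boldsymbol W_0p:=\boldsymbol Wp$ and $\boldsymbol W_1p:=\boldsymbol W(xp)$ for $p\in\mathcal P_{L-1}$. The computed nodes are the eigenvalues of $\boldsymbol F:=\boldsymbol W_1\boldsymbol W_0^\dagger$.

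**Lemma 3.1** *For fixed $r\le L\le K$ and large $N$, the following polynomials are nearly optimal.*

(a) *The characteristic polynomial of $\boldsymbol F$, if $\boldsymbol W_0$ has rank $r$ and $\|\boldsymbol W_0^\dagger\|\le N$.*

(b) *For $L=r$, the polynomial $\prod_{i=1}^r(x-\zeta_i)$ of any sum $\sum_{i=1}^ra_iT_k(\zeta_i)$ that fits $(f_k)_{k=0}^{K+r-1}$ with Euclidean error at most $N\epsilon$. Here $\epsilon$ is the infimum of this error over all complex $a_i$, $\zeta_i$.*

Proof. 1. If $r=K$ in (a), then the kernel of $\boldsymbol W$ is spanned by a Prony polynomial $\Pi$ of exact degree $r$. The matrix $\boldsymbol F$ is similar to the multiplication by $x$ modulo $\Pi$, and the claim follows.

Let $r<K$. Let the columns of $\boldsymbol P$ be an orthonormal basis of the row space of $\boldsymbol W_0$. Put $\boldsymbol A:=\boldsymbol W_1\boldsymbol P$, $\boldsymbol B:=\boldsymbol W_0\boldsymbol P$ and $\chi:=\det(x\boldsymbol B-\boldsymbol A)$. Then $\boldsymbol F=\boldsymbol A\boldsymbol B^{-1}$. Since $\boldsymbol I-\boldsymbol B\boldsymbol B^{\mathrm T}$ is positive semidefinite of rank at most one, we have $|\det\boldsymbol B|=1/\|\boldsymbol W_0^\dagger\|$. Hence $N^{-1}\lesssim\|\chi\|\lesssim1$.

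Define a linear functional on vector polynomials of degree less than $K$ by $\Gamma(q\,\boldsymbol v):=q^{\mathrm T}\boldsymbol U\boldsymbol v$ for $\boldsymbol v\in\mathbb C^r$. Then

$$\Phi(qp)=\Gamma(q\,\boldsymbol Wp)+\mathcal O(\sigma_{r+1}\|q\|\|p\|)\qquad(q\in\mathcal P_{K-1},\ p\in\mathcal P_L).$$

Apply this to both sides of $\Phi((xq)p)=\Phi(q(xp))$ with $p=\boldsymbol P\boldsymbol v$. It follows that $|\Gamma((x\boldsymbol B-\boldsymbol A)\boldsymbol q)|\lesssim\sigma_{r+1}\|\boldsymbol q\|$ for all vector polynomials $\boldsymbol q$ of degree at most $K-2$. For $p\in\mathcal P_L$, the choice $\boldsymbol q=\operatorname{adj}(x\boldsymbol B-\boldsymbol A)\boldsymbol Wp$ now gives $|\Phi(\chi p)|\lesssim\sigma_{r+1}\|p\|$. This implies (3.2).

2. The polynomial $\chi$ in (b) satisfies $|\Phi(\chi q)|\lesssim N\epsilon\|\chi\|\|q\|$, so it suffices to show $\epsilon\lesssim\sigma_{r+1}$. Let $g\in\mathcal P_r$ have norm one and $r$ simple zeros. The functionals on $\mathcal P_{K+r-1}$ that vanish on $g\mathcal P_{K-1}$ are the combinations of the evaluations at these zeros. The distance of $\Phi$ from them is the norm of its restriction to $g\mathcal P_{K-1}$. Thus $\epsilon\lesssim\|\boldsymbol Hg\|$. Such polynomials $g$ are dense in the unit sphere, so that $\epsilon\lesssim\sigma_{r+1}$. ■

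### 3.2 Local sizes of polynomials

From now on we consider sequences $H\in\mathcal E(M,N,\Delta)$ with $N,\Delta\to\infty$. The following lemma isolates the error functional of a single term.

**Lemma 3.2** *Let $\chi,q\ne0$, and let $J$ be a set of terms with $q(z_k)=0$ for all $k\in J$. Let $j\in J$ maximize $|\chi q|_k$ over $k\in J$. Assume that $\chi$ has $\rho$ zeros attached to $z_j$ and that $q$ has at least $\rho+2$. Then there is a polynomial $\tilde q\ne0$ with $\deg\tilde q<\deg q$ such that*

$$\Big|\sum_{k\in J}\kappa_kc_k\Phi_k(\chi\tilde q)\Big|\gtrsim h\,|\chi\tilde q|_j,\qquad \frac{|\chi\tilde q|_k}{|\chi\tilde q|_j}=o\Big(\frac{|\chi q|_k}{|\chi q|_j}\Big)\quad\text{for all terms }k\ne j.$$

Proof. Remove from $q$ all its $s\ge\rho+2$ zeros attached to $z_j$, and call the result $q_1$. Apply Lemma 2.3 to $g=\chi q_1$ and put $\tilde q:=(x-z_j)^iq_1$. Then $i<s$. We have $|\tilde q|_j\asymp h^{i-s}|q|_j$ and $|\tilde q|_k\asymp|z_k-z_j|^{i-s}|q|_k$ for $k\ne j$, which gives the second assertion. For $k\in J\setminus\{j\}$ we still have $\tilde q(z_k)=0$. Therefore

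$$|\Phi_k(\chi\tilde q)|\lesssim h|\chi\tilde q|_k=o(h|\chi\tilde q|_j),$$

and the term $j$ dominates the sum. ■

For the finitely many zeros and nodes that occur in a proof, we may assume that the limits

$$d(\zeta,\zeta'):=\lim\frac{\log(1+\min\{|\zeta-\zeta'|,1\}/h)}{\log N}\in[0,1]$$

exist. They satisfy $d(\zeta,\zeta'')\le\max\{d(\zeta,\zeta'),d(\zeta',\zeta'')\}$. A zero attached to $z_j$ has distance $0$ from it. Factorization gives

$$|p|_j=\|p\|\,N^{u_j(p)-\deg p+o(1)},\qquad u_j(p):=\sum_{p(\zeta)=0}d(\zeta,z_j).\tag{3.3}$$

We give one distinguished term the index $0$ and put $d_j:=d(z_0,z_j)$. With $t_+:=\max\{t,0\}$, we have

$$d(\zeta,z_j)-d(\zeta,z_0)=(d_j-d(\zeta,z_0))_+-(d_j-d(\zeta,z_j))_+.\tag{3.4}$$

Indeed, if one of the two distances is less than $d_j$, then the other equals $d_j$, and otherwise they are equal. In particular, each zero of $p$ contributes at most $d_j$ in modulus to $u_j(p)-u_0(p)$.

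### 3.3 A sufficient number of samples

**Theorem 3.3** *Let $M\ge1$, $\tau>0$ and*

$$r\ge10\,M^{5/2}\exp\sqrt{M\log(7M)}.\tag{3.5}$$

*There is a number $\Delta=\Delta(M,r,\eta,\tau)$ with the following property. If $N\ge\Delta$ and $H\in\mathcal E(M,N,\Delta)$, then every Prony polynomial of order $r$ has a zero within $\tau h$ of each node $z_j$.*

Proof. Otherwise there is a sequence with $N,\Delta\to\infty$ along which a Prony polynomial $\Pi$ has no zero within $\tau h$ of some node $z_0$. Let $\rho_k$ be the number of zeros of $\Pi$ attached to $z_k$.

1. Consider $q=\prod_k(x-z_k)^{s_k}$ with $s_k\ge1$ and $\sum_ks_k\le r$. By (3.1) and Lemma 3.2, with $J$ the set of all terms,

$$\text{any index }j\text{ that maximizes }|\Pi q|_j\text{ satisfies }s_j\le\rho_j+1.\tag{3.6}$$

Hence the choice $s_k=\rho_k+2$ must violate $\sum_ks_k\le r$. So $r<2M+\sum_k\rho_k$, and fewer than $2M$ zeros of $\Pi$ are attached to no node.

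2. Put $v(t):=\sum_{\Pi(\zeta)=0}(t-d(\zeta,z_0))_+$. We claim that

$$\rho_j\le v(d_j)/d_j+3M\qquad\text{if }d_j>0.\tag{3.7}$$

We may assume $\rho_j\ge2M$. Choose $s_j=\rho_j+2-2M$, and $s_k=\rho_k+2$ for $k\ne j$. By (3.6), the index $j$ is the maximizer. Up to distance zero, the zeros of $q$ arise from those of $\Pi$ by at most $6M$ insertions and deletions. Thus (3.3) and (3.4) give

$$0\le u_j(\Pi q)-u_0(\Pi q)\le2\big(u_j(\Pi)-u_0(\Pi)\big)+6Md_j\le2\big(v(d_j)-\rho_jd_j\big)+6Md_j,$$

which proves (3.7).

3. Let $t_0:=1/(7M)$. We show that

$$\sum_{d_k\le t_0}\rho_k\ge2M.\tag{3.8}$$

Suppose not. List the numbers $d_k>t_0$, with repetitions, as $t_1\le\ldots\le t_l\le1$. Put

$$W_i:=v(t_i)/t_i,\qquad R_i:=7M^2+W_1+\ldots+W_i.$$

By step 1 and (3.7), we have $W_0\le R_0$ and $r<R_l$, and the slope of $v$ on $(t_{i-1},t_i)$ is at most $R_{i-1}$. Consequently,

$$W_i\le W_{i-1}+R_{i-1}\log(t_i/t_{i-1}),\qquad R_i=R_{i-1}+W_i.$$

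Let $a:=\sqrt{M/\log(7M)}$. The passage from $(R_{i-1},aW_{i-1})$ to $(R_i,aW_i)$ is bounded by two shears with parameters $a\log(t_i/t_{i-1})$ and $1/a$. A shear with parameter $t\ge0$ has norm $\frac t2+\sqrt{1+t^2/4}\le\mathrm e^{t/2}$. Therefore

$$r<R_l\le7M^2\sqrt{1+a^2}\,\exp\Big(\frac a2\log(7M)+\frac M{2a}\Big)\le10M^{5/2}\exp\sqrt{M\log(7M)},$$

contrary to (3.5).

4. Order the terms by nondecreasing $d_k$. Choose integers $0\le e_k\le\rho_k$ with sum $2M$, each as large as possible in this order. By (3.8), $e_k>0$ implies $d_k\le t_0$. Put $s_k:=\rho_k+2-e_k$.

By (3.6), the maximizer $j$ has $e_j>0$. Thus $d_j\le t_0$, and $e_k=\rho_k$ whenever $d_k<d_j$. The zeros $\zeta$ of $\Pi q$ with $d(\zeta,z_0)<d_j$ then comprise at most $2M$ attached zeros of $\Pi$, at most $2M$ other zeros of $\Pi$, and at most $2M$ zeros of $q$. By (3.4),

$$u_j(\Pi q)-u_0(\Pi q)\le6Mt_0=\tfrac67.$$

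Let $q_0:=q/(x-z_0)^{s_0}$. Since $|x-z_0|_k\ge|x-z_0|_0$, we obtain $|\Pi q_0|_k\le N^{6/7+o(1)}|\Pi q_0|_0$ for all $k$. The polynomial $q_0$ vanishes at all nodes except $z_0$. Hence (3.1) and (2.3) give

$$0=\Phi(\Pi q_0)=\kappa_0c_0\Pi(z_0)q_0(z_0)+\mathcal O\big(N^{-1/7+o(1)}|\Pi q_0|_0\big).$$

Since $|q_0(z_0)|\asymp|q_0|_0$, we conclude that

$$\prod_{\Pi(\zeta)=0}\frac{|\zeta-z_0|}{h+|\zeta-z_0|}\asymp\frac{|\Pi(z_0)|}{|\Pi|_0}\to0.$$

So some zero satisfies $\zeta-z_0=o(h)$, a contradiction. ■

**Corollary 3.4** *Let $r$ satisfy (3.5), and let $\Delta$ and $N$ be sufficiently large. Then every $H\in\mathcal E(M,N,\Delta)$ is recovered exactly from $2r$ samples as follows.*

1. *Compute a Prony polynomial of order $r$.*
2. *For each zero $\zeta$ with $|\operatorname{Re}\zeta|\le1$, round $h^{-1}\arccos(\operatorname{Re}\zeta)-\frac12$ to the nearest integer. Keep the distinct integers of the given parity in $[\eta N,(2-\eta)N]$.*
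3. *Solve the linear system for the samples $f_k$ in (2.1) with these degrees.*

Proof. By Theorem 3.3 with small $\tau$, the $l\le r$ candidates contain all true degrees. Let $V$ denote the Vandermonde determinant. Lemmas 2.1 and 2.4, applied to the candidates, give

$$\det(\Phi_j(x^{k-1}))_{j,k=1}^l=V(z_1,\ldots,z_l)\,(1+\mathcal O(h))\ne0.$$

Thus the true coefficients, extended by zeros, are the only solution. ■

**Remark 3.5** The same determinant with $l\le2M$ shows that $2M$ samples already distinguish all members of $\mathcal E(M,N,1)$ of a given parity if $N$ is large. The lower bounds below are therefore caused by the cosine model. □

## 4 Lower bounds

### 4.1 A ladder of degrees

Let $M=m+b$ be large, with $m\ge M/\log M$ and $b\ge M/4$. Put $d_0:=0$ and

$$d_j:=\tfrac12(1-s^2)^{b-j}\qquad(j=1,\ldots,b),$$

where $s\in(0,1)$ is determined by $d_1=(\log M)^3/M$. Let $n_*:=2\lfloor N/2\rfloor$ and $\ell:=\lceil\log N\rceil$. Our expansions have two kinds of degrees:

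- $b$ *rungs* $n_j:=n_*+2\lceil N^{d_j}\rceil$, for $j=1,\ldots,b$;
- $m$ distinct *targets* from the set $\mathcal S:=\{n_*-2i\ell:\ i=1,\ldots,\ell\}$.

The coefficients lie in $[1,2]$. For every $\Delta$, these even expansions belong to $\mathcal E(M,N,\Delta)$ once $N$ is large.

Let $I$ be the smallest interval containing $z(\mathcal S)$. Then $|I|\asymp h\ell^2$, so any two points of $I$ have distance $d=0$. The index $0$ refers to an arbitrary target. We have $d(z_i,z_j)=d_j$ for $0\le i<j\le b$.

Define weights by

$$\mu_0:=1,\qquad \mu_j:=\sum_{i=0}^{j-1}\mu_i\Big(1-\frac{d_i}{d_j}\Big)\qquad(j=1,\ldots,b),\tag{4.1}$$

and put $S_j:=\mu_0+\ldots+\mu_j$. Then $\sum_{i\le j}\mu_id_i=d_jS_{j-1}$ for $j\ge1$. Hence $S_{j+1}=2S_j-(1-s^2)S_{j-1}$, with $S_0=1$ and $S_1=2$. Since $s^2\sim(\log M)/b$, we obtain

$$S:=S_b=\sum_{i=0}^b(1+s)^i(1-s)^{b-i}\ge(1+s)^b=\exp\big((1+o(1))\sqrt{b\log M}\big)\qquad(M\to\infty).\tag{4.2}$$

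Let $\boldsymbol G:=(1-d(z_i,z_j))_{i,j=0}^b$ and $\bar\mu:=\mu/S$. By (4.1), all entries of $\boldsymbol G\bar\mu$ are equal to one number $\gamma\in[\frac12,1]$. Thus $\bar\mu$ is the equilibrium distribution, and it gives the targets only the mass $1/S$.

If $z_i$ is a node with the least distance $d$ from a point $\zeta$, then $d(\zeta,z_j)\ge d(z_i,z_j)$ for all $j$. Therefore $\sum_j\bar\mu_j(1-d(\zeta,z_j))\le\gamma$. Averaging the exponents in (3.3), we get

$$\max_{0\le j\le b}|p|_j\ge\|p\|\,N^{-\gamma\deg p+o(1)}.\tag{4.3}$$

With $d_{b+1}:=1$, a comparison of entries shows that

$$\xi^{\mathrm T}\boldsymbol G\xi=\sum_{j=1}^bd_j\xi_j^2+\sum_{j=0}^b(d_{j+1}-d_j)(\xi_0+\ldots+\xi_j)^2\qquad(\xi\in\mathbb R^{b+1}).\tag{4.4}$$

For $e\in\{0,1\}$, Heine's formula [11, Section 2.2] and (2.3) give

$$D_r^e(z):=\det\big(\Phi((z-x)^ex^{i+k})\big)_{i,k=0}^{r-1}=\sum_{|\nu|=r}c^\nu B_\nu(z),$$

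$$B_\nu(z):=\frac{\kappa^\nu}{\nu!}\,\Phi^\nu\Big(V(x_1,\ldots,x_r)^2\prod_{i=1}^r(z-x_i)^e\Big).\tag{4.5}$$

The polynomial $B_\nu$ depends neither on the coefficients $c$ nor on the degree of any term at which $\nu$ vanishes. We denote by $\nu_*$ the sum of the entries of $\nu$ over the targets.

**Lemma 4.1** *Let $1\le r\le S-1$ and $\Lambda:=\gamma(r+\frac e2)^2$. Uniformly in the choice of the targets, we have*

$$\max_I|B_\nu|\le N^{-\Lambda+M+1-d_1(\nu_*-1)_+^2+o(1)}\qquad\text{for every }\nu,\tag{4.6}$$

$$\max_I|B_\nu|\ge N^{-\Lambda-4M+o(1)}\qquad\text{for some }\nu.\tag{4.7}$$

Proof. 1. Put $\boldsymbol n:=(\nu_*,\nu_1,\ldots,\nu_b)^{\mathrm T}$ and

$$\xi:=\boldsymbol n+\tfrac e2(1,0,\ldots,0)^{\mathrm T}-(r+\tfrac e2)\bar\mu.$$

The entries of $\xi$ have sum zero. For $z\in I$, we apply (2.7) to (4.5) and estimate each linear factor on the polydisc. This bounds $|B_\nu(z)|$ by $N^{E+o(1)}$ with

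$$E=-\boldsymbol n^{\mathrm T}\boldsymbol G\boldsymbol n-e(\boldsymbol G\boldsymbol n)_0+\#\nu=-\Lambda-\xi^{\mathrm T}\boldsymbol G\xi+\tfrac e4+\#\nu.\tag{4.8}$$

Since $\xi_0\ge\nu_*-1$, the bound (4.6) follows from (4.4).

2. Choose $\nu_b,\ldots,\nu_1$ successively from $\{0,1,3,5,\ldots\}$ such that

$$0\le\sum_{i\ge j}(r\bar\mu_i-\nu_i)<2\qquad(j=1,\ldots,b).$$

The remainder $\nu_*$ lies in $\{0,1,2\}$, and we give the entry $1$ to that many targets. Then $|\xi_j|\le\frac52$ and $|\xi_0+\ldots+\xi_j|\le\frac52$ for all $j$. By (4.4),

$$\xi^{\mathrm T}\boldsymbol G\xi\le\tfrac{25}4\big(\tfrac b2+1\big)\le4M.$$

It remains to show that the exponent (4.8) is attained. Let $z=z(n)$, where $n\in\mathcal S$ is not a target. On the polydisc, each factor $z-x_i$ and each difference of variables assigned to different terms equals its value at the center times $1+o(1)$. By (2.7), replacing these factors by their central values causes an error which is $o(1)$ times the right-hand side of (2.7).

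After this replacement, the functional factorizes. By Lemma 2.1, a term with $\nu_j\ge1$ contributes

$$\det\big(\Phi_j((x-z_j)^{i+k})\big)_{i,k=0}^{\nu_j-1}=\delta_j^{\nu_j(\nu_j-1)}\Big(\frac{\beta h}{2\omega_j}\Big)^{\nu_j-1}\Big(\det\big(\Theta[y^{i+k}]\big)_{i,k=1}^{\nu_j-1}+\mathcal O(h)\Big).$$

Since $\nu_j$ is odd, the last determinant is nonzero by Lemma 2.2(b); for $\nu_j=1$ it equals one. Hence (2.7) is sharp up to a constant factor, and (4.7) follows. ■

### 4.2 The classical Prony method

Together with Theorem 3.3, the next result determines the logarithm of the required number of samples up to a factor $1+o(1)$ as $M\to\infty$.

**Theorem 4.2** *Let $\varepsilon\in(0,1)$, let $M$ be sufficiently large in terms of $\varepsilon$, and let*

$$1\le r\le\exp\big((1-\varepsilon)\sqrt{M\log M}\big).$$

*For every $\Delta$ and all sufficiently large $N$, there is an even $H\in\mathcal E(M,N,\Delta)$ with coefficients in $[1,2]$ whose Prony polynomial of order $r$ is unique up to a factor and fails to detect a degree of $H$.*

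Proof. 1. Take $m:=\lceil M/\log M\rceil$ and $e=1$. By (4.2), we have $r\le S-1$. The polynomial $D_r^1$ is the determinant of the $r\times(r+1)$ matrix $(\Phi(x^{i+k}))$ bordered by the row $(1,z,\ldots,z^r)$. If $D_r^1\ne0$, it is therefore the only Prony polynomial up to a factor.

Suppose that the assertion fails for infinitely many $N$. For these $N$, for all choices of the targets and for all $c\in[1,2]^M$, the polynomial $D_r^1$ has a zero within $h/2$ of each target node. This includes the case $D_r^1=0$.

2. Let $\mathcal B>0$ be the maximum of $|B_\nu(z)|$ over all choices of the targets, all $\nu$ and all $z\in I$. Then $|D_r^1|\lesssim\mathcal B$ on $I$. So the derivative of $D_r^1$ is $\mathcal O(\mathcal B/|I|)$ within distance $h$ of $I$. It follows that $|D_r^1(z(n))|\lesssim\mathcal B/\ell^2$ for each target $n$.

This bound holds for all $c\in[1,2]^M$, and $D_r^1(z(n))$ is a polynomial of degree at most $r$ in $c$. Hence its coefficients satisfy

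$$|B_\nu(z(n))|\lesssim\mathcal B/\ell^2\qquad\text{for every }\nu\text{ and every target }n.\tag{4.9}$$

3. Consider targets and a multi-index $\nu$ for which $\mathcal B$ is attained. By Lemma 4.1, $d_1(\nu_*-1)_+^2\le5M+2$ for large $N$. Since $d_1m^2\ge M\log M$ and $M$ is large, this forces $\nu_*<m$. So $\nu$ vanishes at some target.

We may move this target to any unoccupied element of $\mathcal S$ without changing $B_\nu$. Thus (4.9) holds for all but at most $m-1$ elements $n\in\mathcal S$. Among their nodes we choose $r+1$ with mutual distances $\gtrsim|I|$. Lagrange interpolation gives $\mathcal B\lesssim\mathcal B/\ell^2$, which is impossible as $\ell\to\infty$. ■

### 4.3 Oversampling and rank truncation

**Theorem 4.3** *Let $\varepsilon\in(0,1)$, and let $M$ be sufficiently large in terms of $\varepsilon$. There are even expansions $H_N\in\mathcal E(M,N,\Delta_N)$, defined for large $N$, with coefficients in $[1,2]$ and $\Delta_N\to\infty$, that have the following property. If $1\le r\le L\le K$ are fixed with*

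$$r\le\exp\big((1-\varepsilon)\sqrt{(M\log M)/3}\big),$$

*and if $N$ is sufficiently large, then no nearly optimal $\chi\in\mathcal P_r$ detects all degrees of $H_N$.*

Proof. 1. Take $b:=\lfloor M/3-M^{2/3}\rfloor$, so that $m-2b\ge3M^{2/3}$. By (4.2), we have $r\le S-2$. Fix any targets.

For $1\le l\le S-1$, the determinant $D_l^0$ is a nonzero polynomial in $c$. Normalize each of these polynomials by its largest coefficient. On $[1,2]^M$, each normalized polynomial is $\lesssim1$ in modulus, and by compactness the maximum modulus of their product is $\gtrsim1$. By (4.7), we can therefore choose $c$ such that

$$|D_l^0|\ge N^{-\gamma l^2-4M+o(1)}\qquad(1\le l\le S-1).$$

This defines $H_N$.

2. We may assume $r\ge m$, since different targets must be detected by different zeros. The product $\sigma_1\cdots\sigma_l$ is comparable to the largest minor of order $l$ of $\boldsymbol H$. The leading minor is a fixed nonzero multiple of $D_l^0$. Every minor has an expansion like (4.5) with $e=0$, where $V^2$ is multiplied by a fixed polynomial. So it obeys the bound from step 1 of the proof of Lemma 4.1. Hence

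$$N^{-\gamma l^2-4M+o(1)}\le\sigma_1\cdots\sigma_l\le N^{-\gamma l^2+M+1+o(1)}\qquad(1\le l\le\min\{r+1,K\}).$$

Let $w:=\lceil\sqrt M\rceil$. If $r<K$, we divide the products for $l=r+1$ and $l=r+1-w$ and obtain

$$\sigma_{r+1}^w\le N^{-\gamma w(2r+2-w)+5M+1+o(1)}.$$

If $r=K$, then $\sigma_{r+1}=0$. In both cases $\sigma_{r+1}\le N^{-2\gamma r+7w}$ for large $N$. So a nearly optimal $\chi$ satisfies

$$|\Phi(\chi q)|\le N^{-2\gamma r+7w+2}\,\|\chi\|\,\|q\|\qquad(q\in\mathcal P_{r-1}).\tag{4.10}$$

3. Suppose that, along a sequence $N\to\infty$, such a $\chi$ detects all targets. Write $\chi=\chi_0\chi_1$, where $\chi_0$ has degree $m$ and one zero within $h/2$ of each target node. Put

$$q:=\chi_1\prod_{j=1}^b(x-z_j)^2,\qquad\text{so that}\qquad\deg q\le r-3M^{2/3}.$$

We claim that

$$u_j(\chi q)-u_0(\chi q)\le1\qquad(j=1,\ldots,b).\tag{4.11}$$

Otherwise this inequality fails for the rung $j$ that maximizes $|\chi q|_j$. At each rung, $q$ has two more attached zeros than $\chi$. Apply Lemma 3.2 with $J=\{1,\ldots,b\}$. For every target $k$ we then have

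$$|\Phi_k(\chi\tilde q)|\lesssim|\chi\tilde q|_k=o(h|\chi\tilde q|_j).$$

Moreover, $j$ maximizes $|\chi\tilde q|_k$ over all terms. By (4.3) and $\gamma\ge\frac12$,

$$|\Phi(\chi\tilde q)|\gtrsim h|\chi\tilde q|_j\ge N^{-2\gamma r+\frac32M^{2/3}-1+o(1)}\,\|\chi\|\,\|\tilde q\|.$$

For large $M$ this contradicts (4.10), and (4.11) follows.

4. For $1\le j\le b$, let $r_j$ be the number of zeros $\zeta$ of $\chi$ with $d(\zeta,z_j)<d_j$. These zeros satisfy $d(\zeta,z_0)=d_j$. So they belong to $\chi_1$, and no zero is counted for two indices $j$. Applying (3.4) to $\chi q=\chi_0\chi_1^2\prod_i(x-z_i)^2$, we get from (4.11)

$$1\ge md_j+2\sum_{i=1}^{j-1}r_i(d_j-d_i)-(2r_j+2)\,d_j.$$

Since $m\ge2M/3$ and $1/d_j\le M/(\log M)^3$, it follows that

$$r_j\ge1+\sum_{i=1}^{j-1}r_i\Big(1-\frac{d_i}{d_j}\Big).$$

By (4.1) and induction, $r_j\ge\mu_j$ for all $j$. Thus $r\ge m+\sum_jr_j\ge S$, a contradiction. ■

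**Remark 4.4** By Lemma 3.1, the theorem applies to the SVD algorithm with any rule for choosing the rank, as long as $\boldsymbol W_0$ has full rank and $\|\boldsymbol W_0^\dagger\|\le N$. Since $K+L\ge2r$, it also bounds the number of samples from below. We do not know whether the factor $\frac13$ can be removed. Fits constrained to real frequencies need not be nearly optimal, and we make no claim about them. □

## 5 Extension to Gegenbauer expansions

Let $L_n^{(\alpha)}$ be the normed Gegenbauer polynomials. As in [8], let $Q_n^{(\alpha)}$ be $(1-x^2)^{\alpha/2}L_n^{(\alpha)}$ times a positive constant that depends only on $\alpha$. The node of a degree $n$ is now $\cos((n+\alpha)h)$.

**Theorem 5.1** *For each fixed $\alpha>0$ with $\alpha\ne1$, Theorems 3.3, 4.2, 4.3 and Corollary 3.4 hold for Gegenbauer expansions, with the shift $\frac12$ of the degrees replaced by $\alpha$. The bounds on $r$ are unchanged, while the thresholds for $\Delta$ and $N$ may depend on $\alpha$.*

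Proof. The polynomials enter only through Lemma 2.1, and afterwards we use only that $\beta\ne0$. The function $Q_n^{(\alpha)}(\sin t)$ solves (2.5) with $\lambda=n+\alpha$ and $\beta=\alpha(1-\alpha)\ne0$. The solution $F(w)={}_2F_1(\alpha,1-\alpha;\lambda+1;w)$ again satisfies (2.6). Furthermore,

$$C_{2k}^{(\alpha)}(0)=\frac{(-1)^k\,\Gamma(k+\alpha)}{\Gamma(\alpha)\,k!},\qquad (C_{2k+1}^{(\alpha)})'(0)=\frac{2(-1)^k\,\Gamma(k+\alpha+1)}{\Gamma(\alpha)\,k!},$$

and the weighted $L^2$ norm of $C_n^{(\alpha)}$ is $\asymp n^{\alpha-1}$, see [11, Section 4.7]. Thus $|\kappa|\asymp1$, and the rest of the proof of Lemma 2.1 is unchanged. ■

For $\alpha=1$ the trigonometric representation is exact, so this order has to be excluded from the lower bounds. For the class (2.2) and large $N$, no restriction to low orders is needed.

## 6 Examples

**Example 6.1** Five terms already defeat the classical Prony method if its order equals the true sparsity. Let $n=2\lfloor N/2\rfloor$, $n'=2\lfloor N/3\rfloor$ and

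$$H=L_n+L_{n+2}+L_{n+4}+L_{n+6}+L_{n'}.$$

Suppose that a Prony polynomial $\Pi$ of order 5 detects all five degrees for infinitely many $N$. Then it has exactly one zero near each node, and we may take it monic. Apply Lemma 2.3 at $z(n')$ to $g=(x-z(n))^2\Pi$. It yields $i\in\{1,2\}$ such that the term $L_{n'}$ contributes $\gtrsim h^{i+2}\ge h^4$ in modulus to

$$\Phi\big((x-z(n'))^i\,(x-z(n))^2\,\Pi\big).$$

The other four terms contribute only $\mathcal O(h^6)$. Since $i+2\le4$, this contradicts (3.1). So the method fails for all large $N$, without any noise or roundoff. □

**Example 6.2** Let $M$ be large, and let $m$, $b$ and $d_j$ be as in the proof of Theorem 4.3. Consider the expansion with unit coefficients

$$H=\sum_{i=1}^mL_{n_*-2i\ell}+\sum_{j=1}^bL_{n_*+2\lceil N^{d_j}\rceil}.$$

The special choice of coefficients in that proof served only to establish (4.10), which every Prony polynomial satisfies trivially. Hence steps 3 and 4 apply to this $H$. For large $N$, no Prony polynomial of any order $r\le\exp((1-\varepsilon)\sqrt{(M\log M)/3})$ detects all its degrees. □
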